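# Alliance Mechanisms in Conflict Networks: The Exact Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can an alliance lose by choosing the wrong mechanism? For two allies facing one adversary in General Lotto games, Shah and Marden showed that it loses nothing: transfers of budgets, of contests, or of both yield the same best collective payoff. We answer the question on arbitrary networks of bilateral constant-sum contests, in which the allies do not fight one another but their opponents may. For every concave ratio-form contest technology with finite slope at zero, we determine the exact worst-case ratio between the best collective equilibrium payoffs of the three mechanisms. It is the value of an explicit program in four scalar variables, and it always lies between the golden ratio and 2. The Tullock lottery attains the golden ratio, and the General Lotto game attains 2. For General Lotto games with two or more allies on a fixed graph, the worst case is 1 if no opponent of the alliance has an enemy outside it, and 2 otherwise. On graphs of the first kind, mutually beneficial joint transfers exist for almost all budgets when the allies select the equilibrium. On a five-agent graph of the second kind, they are absent from an open set of games.

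**Index Terms:** game theory, conflict networks, coalition formation, General Lotto, Tullock contests

## I. Introduction

Allies rarely have their opponents' undivided attention. A firm's rivals also compete in other markets, and an attacker has other targets. An agreement between allies therefore changes how their opponents divide resources among many conflicts, and the effects can travel through the whole network before returning to the allies. Whether the form of the agreement matters in such an environment is a basic question for anyone designing an alliance.

The standard model for comparing agreements is the coalitional game of Kovenock and Roberson [1], in which two Players face one Adversary. They studied *budget transfers*, in which one Player gives resources to the other. Shah and Marden [2], [3] added *contest transfers*, in which one Player hands contests to the other, and *joint transfers*, which combine the two. They proved that all three mechanisms reach the same maximum collective payoff, and that joint transfers can benefit both Players in almost every game. They left open what happens on networks, and what other maneuvers, such as those involving information, could add [3].

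Other work on the three-agent game treats lossy transfers [4] and uncertain budgets [5]. The closest work on networks is by Díaz-García, Bullo, and Marden [6], who construct mutually beneficial budget transfers in lottery contests under a connectivity condition. They do not compare mechanisms or bound their value. It is not evident that any bound exists: when two opponents value the contests differently, the gain from commitment is already unbounded [7].

We consider any number of Players in any network of bilateral contests, with no contests between Players, and ask:

**Q1:** How far apart can the best *collective* payoffs of budget, contest, and joint transfers be?

**Q2:** Can a more elaborate maneuver do much better than these transfers?

**Q3:** Are joint transfers still *mutually* beneficial in almost every game?

Our answers concern the concave technologies of Definition 1. When there are several equilibria, the Players select one, unless we say otherwise.

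**A1:** **Theorem 1** gives the exact worst-case ratio for every such technology. It lies between $(1+\sqrt5)/2$ and $2$, and the two standard technologies attain the two ends. **Theorem 2** shows that, for General Lotto games with at least two Players, the worst case on each fixed graph is either $1$ or $2$, and tells which.

**A2:** **Theorem 3** shows that no commitment or signaling scheme concerning the allocations yields more than twice what one budget transfer, or one contest transfer, secures in every equilibrium.

**A3:** **Theorem 4** shows that they are if no Adversary has an enemy outside the alliance, and that otherwise they need not be.

We use three ideas from earlier work. Equilibria are described by shadow prices, as in [6]. Constant-sum networks satisfy a monotonicity inequality, of the kind used in [8] and, for polymatrix games, in [9]. Tight worst-case bounds can come from duality, as for the price of anarchy [10], [11]. The main new step is a converse to monotonicity (Lemma 4): any two states of the Adversaries that have positive prices and satisfy the inequality strictly are produced exactly by some network. This reduces a worst case over all networks to a problem about a single contest.

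## II. Model

We first describe a conflict between two agents, and then the game on a network.

### A. General Lotto Game and Related Technologies

In a General Lotto game, two agents randomize their allocations over contests of total valuation $\phi$, subject to expected budgets $x$ and $y$. The larger allocation wins each contest. The first agent's equilibrium payoff is $\phi L_{\rm GL}(x/y)$ [12], where
$$L_{\rm GL}(z)=\begin{cases}z/2,& z\le1,\\ 1-1/(2z),& z>1.\end{cases}$$
The Tullock lottery used in [6] has the same form, with $L_{\rm T}(z)=z/(1+z)$.

**Definition 1 (Technology).** A *technology* is a concave, continuously differentiable function $L:[0,\infty)\to[0,1]$ with $L(0)=0$, $L'(0)<\infty$, and $L(z)+L(1/z)=1$ for $z>0$.

An agent who allocates $x$ against $y>0$ wins the share $p(x,y)=L(x/y)$. We set $p(x,0)=1$ for $x>0$ and $p(0,0)=1/2$, so that $p(x,y)+p(y,x)=1$. Let $w(z)=zL'(z)$. Definition 1 implies $L'>0$ and
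$$0<w(z)=w(1/z)\le L(z)\qquad(z>0).\tag{1}$$

### B. Coalitional Game on a Network

**Stage 0 (Initialization):** There are finitely many agents, consisting of *Players* $1,\dots,n$ and *outsiders*. Agent $j$ has budget $X_j>0$. The contests between $j$ and $k$ have total valuation $\phi_{jk}=\phi_{kj}\ge0$, and $jk$ is a *front* if this is positive. The fronts form the graph of the game. Every agent starts with at least one front, and no front joins two Players. An outsider $a$ is an *Adversary* if $\phi_a\triangleq\sum_{i=1}^n\phi_{ia}>0$. We write $X=\sum_{i=1}^nX_i$.

**Stage 1 (Alliance Formation):** The Players publicly perform a transfer.

**Definition 2 (Types of transfers).**

a) A *budget transfer* gives the Players new budgets $\bar X_i\ge0$ with $\sum_i\bar X_i=X$.

b) A *contest transfer* gives them new valuations $\bar\phi_{ia}\ge0$ with $\sum_i\bar\phi_{ia}=\phi_a$ for every Adversary $a$.

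c) A *joint transfer* does both.

**Stage 2 (Budget Allocation):** All agents simultaneously divide at most their budgets among their fronts. If $j$ allocates $x_{jk}$ against $k$, then $j$ receives $U_j=\sum_k\phi_{jk}\,p(x_{jk},x_{kj})$, evaluated with the post-transfer valuations. An *equilibrium* is a pure Nash equilibrium of this stage. One exists whenever all budgets are positive (Lemma 2).

With two Players, one outsider, and $L=L_{\rm GL}$, this is the game of [3], except that we also admit transfers of a Player's entire budget or valuation.

Our benchmark is the *merged game*. In it, the Players are replaced by one agent with budget $X$ and valuation $\phi_a$ against each Adversary $a$. We fix any equilibrium of the merged game and denote that agent's payoff by $M$.

## III. Results

We take up Q1, Q2, and Q3 in turn.

### A. Collectively Beneficial Alliances

**Definition 3 (Value of a mechanism).** The values $V^\tau$, $V^\nu$, and $V^{\tau,\nu}$ are the suprema of the collective payoff $\sum_{i=1}^nU_i$ over budget, contest, and joint transfers, respectively, and over the equilibria that follow them.

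For $\alpha,\beta\ge0$ and $z,r>0$, define
$$F_{\alpha,\beta}(z,r)=L(r)+(\alpha+\beta)w(z)+\alpha w(r)-2\sqrt{\alpha\left(\alpha+\beta\tfrac rz\right)w(z)w(r)},$$
$$C(L)=\inf_{\alpha,\beta\ge0}\ \sup_{z,r>0}\ \frac{F_{\alpha,\beta}(z,r)}{L(z)}.\tag{2}$$

**Theorem 1 (Exact gap between the mechanisms).** Let $L$ be any technology.

a) In every game,
$$M\le\min\{V^\tau,V^\nu\}\le\max\{V^\tau,V^\nu\}\le V^{\tau,\nu}\le C(L)\,M.$$

b) For every $\kappa<C(L)$, there is a game with three Players in which $V^\nu>\kappa V^\tau$.

c) $\frac{1+\sqrt5}{2}\le C(L)\le2$. Moreover, $C(L_{\rm T})=\frac{1+\sqrt5}{2}$ and $C(L_{\rm GL})=2$.

*Proof:* See Appendix B.

Statements a) and b) identify $C(L)$ as the supremum, over all games, of the ratio between the best and the worst mechanism. The bound does not depend on the number of agents, the graph, the budgets, or the valuations.

The lower bound for contest transfers is attained by a simple rule: give Player $i$ the fraction $X_i/X$ of the contests against each Adversary. This rule uses no information about the outsiders' budgets or their other conflicts. It obtains at least 61.8% of the optimum in every lottery network, and at least half in every General Lotto network.

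Since doing nothing is a transfer, a) also limits the loss from merging, an effect familiar from oligopoly theory [13]. A merger reduces the collective payoff by a factor of at most $C(L)$.

We next ask on which graphs the mechanisms differ. Call a graph *closed* if no Adversary has a front against another outsider.

**Theorem 2 (When the mechanisms are equivalent).** Fix a graph with $n\ge2$ Players.

a) If the graph is closed, then $V^\tau=V^\nu=V^{\tau,\nu}=M$ for every technology and every game on it.

b) If it is not closed and $L=L_{\rm GL}$, then the supremum of $V^\nu/V^\tau$ over the games on it is $2$.

c) Let $L=L_{\rm GL}$ and let the fronts be $1a$, $2a$, and $ac$. Then each of the ratios $V^\tau/V^\nu$ and $V^{\tau,\nu}/\max\{V^\tau,V^\nu\}$ has supremum at least $4/3$.

*Proof:* See Appendix C.

Thus the equivalence in [3] rests on the Adversary having nowhere else to send its resources. With one additional enemy, either single mechanism can beat the other, and joint transfers can beat both. The reason is that the Players can sacrifice a few contests so that the rest are no longer worth attacking. The Adversary then turns to its other enemy.

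### B. Other Maneuvers

The Players might also announce their allocations, randomize their transfers, or send the outsiders private signals before the outsiders allocate. In each case an outsider remains free to ignore what it is told. We assume only this much.

An outsider's *default* is its allocation in the merged equilibrium, with the part aimed at the merged agent divided among the Players in proportion to their valuations.

**Definition 4 (Maneuver).** A *maneuver* is a joint distribution of a transfer and an allocation profile such that:

- the Players together spend at most $X$ in expectation, and each outsider spends at most its budget in expectation;
- no outsider would raise its expected payoff by always playing its default, with all other allocations held fixed.

Every equilibrium that follows a joint transfer is a maneuver.

**Theorem 3 (Limit on all maneuvers).** For every technology and every game:

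a) The expected collective payoff of any maneuver is at most $2M$.

b) There is a budget transfer, and there is a contest transfer, after which equilibria exist and *every* equilibrium yields at least half the expected collective payoff of any maneuver.

*Proof:* See Appendix D.

By b), the factor 2 between the mechanisms does not rely on a favorable choice of equilibrium. By Theorem 2, it cannot be improved for General Lotto games.

### C. Mutually Beneficial Alliances

**Definition 5 (Beneficial transfers).** Fix an equilibrium of the initial game. A transfer is *mutually beneficial* if some equilibrium following it gives every Player strictly more. It is *collectively beneficial* if some equilibrium following it has a strictly larger collective payoff.

**Theorem 4 (Existence of mutually beneficial joint transfers).**

a) Fix any technology and any valuations on a closed graph with $n\ge2$. For almost every vector of budgets, every initial equilibrium admits a mutually beneficial joint transfer.

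b) Let $L=L_{\rm GL}$ and let the fronts be $1a$, $2b$, and $bc$. There is a nonempty open set of games that have a collectively beneficial budget transfer but no mutually beneficial joint transfer.

*Proof:* See Appendix E.

Joint transfers can always divide $M$ among the Players in any proportions, and on a closed graph $M$ is the most they can obtain. On other graphs the Players may earn more than $M$ by remaining different from each other. They cannot always redistribute such a payoff without reducing it.

## IV. Conclusion

For the concave technologies considered here, the cost of choosing the wrong alliance mechanism on a conflict network is bounded by a constant, and we have determined that constant exactly. For General Lotto games, we have also identified the graphs on which the choice never affects the best collective payoff.

Several questions remain. Budget transfers realize the full gap, but for General Lotto games we only know that the worst case of $V^{\tau,\nu}/V^\nu$ lies between $4/3$ and $2$. Our construction of worst-case networks uses $L'(0)<\infty$, so it does not cover Tullock exponents below one. Finally, we have not classified the graphs on which mutually beneficial joint transfers exist almost everywhere.

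## Appendix

### A. Equilibrium Prices

In the games below, Players may have zero budget and agents may have no fronts. Outsiders always have positive budgets.

Write $u_{jk}=\phi_{jk}p(x_{jk},x_{kj})$. A *price* for agent $j$ is a number $\lambda_j\ge0$ such that
$$\phi_{jk}\,p(t,x_{kj})\le u_{jk}+\lambda_j(t-x_{jk})\quad\text{for all fronts } jk \text{ and all } t\ge0,\tag{3}$$
$$\lambda_j\Big(X_j-\sum_kx_{jk}\Big)=0.\tag{4}$$

**Lemma 1.** A feasible profile is an equilibrium if and only if every agent has a price. In an equilibrium, every front $jk$ satisfies the following.

a) The two allocations are not both zero.

b) If $x_{kj}=0$, then $\lambda_j=0$. Otherwise $\lambda_j\ge\phi_{jk}L'(x_{jk}/x_{kj})/x_{kj}$, with equality if $x_{jk}>0$.

c) $\lambda_jx_{jk}\le\min\{u_{jk},u_{kj}\}$.

*Proof.* Summing (3) and using (4) shows that an agent with a price is best responding.

Conversely, consider an equilibrium. If both allocations on a front were zero, an outsider on that front could gain half its valuation by moving an arbitrarily small amount there. This proves a). Payoffs are concave and separable in an agent's own allocation, so the Lagrange multiplier of a positive budget is a price. A Player with zero budget faces positive allocations by a), so any sufficiently large number is a price.

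Statement b) is the first-order condition for (3). By b), $\lambda_jx_{jk}$ is either $0$ or $\phi_{jk}w(x_{jk}/x_{kj})$, so c) follows from (1). ∎

If both prices on a front are positive, b) gives $\lambda_jx_{jk}=\lambda_kx_{kj}>0$. Hence
$$x_{jk}=\phi_{jk}\,\xi(\lambda_j,\lambda_k),\qquad u_{jk}=\phi_{jk}L(\lambda_k/\lambda_j),\qquad \xi(\lambda,\lambda')\triangleq\frac{w(\lambda/\lambda')}{\lambda}.\tag{5}$$
Conversely, for any positive prices, the allocations (5) satisfy (3) by concavity. They therefore form an equilibrium if each budget equals the amount spent.

**Lemma 2.**

a) Suppose that a sequence of games converges, and that every agent with a front in the limit game has a positive budget there. Then any sequence of equilibrium payoff vectors has a subsequence converging to an equilibrium payoff vector of the limit game.

b) Every game with positive budgets has an equilibrium.

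c) Suppose that the budgets are fixed and the valuations converge to those of a game $G$ in which Player 1 is the only Player with fronts. Then $\limsup V^\tau\le V^\tau(G)$.

*Proof.* a) By (4) and Lemma 1c), $\lambda_j\le\sum_k\phi_{jk}/X_j$. Pass to a subsequence along which the allocations converge, as do the prices of all agents with a limit front.

Suppose both allocations on a limit front tended to zero. Adding (3) for its two ends would give $2\phi_{jk}\le\phi_{jk}+(\lambda_j+\lambda_k)t$ for all $t>0$, which is false. So the payoffs converge. Inequality (3) passes to the limit for $t>0$, and then holds for $t=0$ because $p(\cdot,y)$ is nondecreasing. On a vanishing front, $\lambda_jx_{jk}\le\phi_{jk}\to0$, so (4) holds in the limit too.

b) Require every allocation on a front to be at least $\varepsilon$. The strategy sets are then compact and convex, and the payoffs are continuous and concave in each agent's own strategy. Such a game has an equilibrium [14]. Its multipliers satisfy (4), satisfy (3) for $t\ge\varepsilon$, and are bounded because $\lambda_j(x_{jk}-\varepsilon)\le\phi_{jk}$. Let $\varepsilon\to0$ and argue as in a).

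c) Take nearly optimal transfers, and a subsequence along which Player 1's new budget converges. If its limit is positive, apply a). If it is zero, use (3) for each opponent $a$:
$$u_{1a}\le\phi_{1a}p(x_{1a},t)+\lambda_at\qquad(t>0).$$
Since $\lambda_a$ is bounded, Player 1's payoff tends to zero. So do the payoffs of the other Players. ∎

**Lemma 3.** Consider equilibria of two games, and mark the second with bars. Let $R$ be a set of agents whose fronts with one another are the same in both games. Let $o_j$ be the amount that $j$ spends on these fronts. Then
$$\sum_{j\in R}(\lambda_j-\bar\lambda_j)(\bar o_j-o_j)\ge0.\tag{6}$$

*Proof.* On a front $jk$ within $R$, apply (3) to both agents in both equilibria. Each time, take $t$ to be that agent's allocation in the other equilibrium. The four left sides sum to $2\phi_{jk}$, and so do the four payoffs on the right. Now sum over the fronts. ∎

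Let $s_j$ be the total that $j$ spends. If $j$ has the same budget in both games, then (4) gives
$$(\lambda_j-\bar\lambda_j)(\bar s_j-s_j)\le0.\tag{7}$$
Suppose the two games have the same outsiders, with the same budgets and the same fronts among them. Let $Y_a$ be the total that $a$ spends against the Players or the merged agent. Take $R$ to be the set of outsiders. Since $s_a=o_a+Y_a$, (6) and (7) yield
$$\sum_a(\bar\lambda_a-\lambda_a)(\bar Y_a-Y_a)\ge0.\tag{8}$$

### B. Proof of Theorem 1

Let $\mu$ be the merged agent's price. Let $x_a$ and $y_a$ be the allocations of the merged agent and of Adversary $a$ on their front, *per unit of valuation*.

#### 1) Reproducing the merged equilibrium

Take any post-transfer valuations $\bar\phi_{ia}$ and any budgets $\bar X_i\ge\sum_a\bar\phi_{ia}x_a$ that sum to $X$. Allocate $\bar\phi_{ia}x_a$ against $\bar\phi_{ia}y_a$ on each front $ia$, and keep the merged allocations elsewhere. Give every Player the price $\mu$, and keep the outsiders' prices. Then (3) holds by homogeneity. So does (4), since $\mu>0$ forces equality in all the Players' budget constraints. This is an equilibrium with collective payoff $M$.

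A budget transfer can meet the requirement with $\bar\phi=\phi$. For any shares $\theta_i\ge0$ summing to one, the requirement is also met by
$$\bar\phi_{ia}=\theta_i\phi_a,\qquad\bar X_i=\theta_iX,\tag{9}$$
and Player $i$ then receives $\theta_iM$. With $\theta_i=X_i/X$, this is a contest transfer. Hence $V^\tau,V^\nu\ge M$.

#### 2) The upper bound

For $z,r,m>0$, consider two states of a front of valuation one. In the first, the Player's price is $1$ and the Adversary's is $\lambda=z$. In the second, they are $m$ and $\bar\lambda=mr$. By (5), the Player's and the Adversary's allocations are
$$x=w(z),\quad y=\frac{w(z)}z,\qquad\bar x=\frac{w(r)}m,\quad\bar y=\frac{w(r)}{mr},\tag{10}$$
and the Player's payoffs are $L(z)$ and $L(r)$. Define
$$A=(\bar\lambda-\lambda)(\bar y-y),\qquad B=x-\bar x.$$
Then
$$\alpha A+\beta B=(\alpha+\beta)w(z)+\alpha w(r)-m\,\frac{\alpha r\,w(z)}z-\frac{w(r)}m\Big(\frac{\alpha z}r+\beta\Big),$$
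so that
$$\sup_{m>0}\,\big[L(r)+\alpha A+\beta B\big]=F_{\alpha,\beta}(z,r).\tag{11}$$

Fix $\alpha,\beta,\kappa$ with $F_{\alpha,\beta}(z,r)\le\kappa L(z)$ for all $z,r$. Taking $r=z$ and $m=1$ shows that $\kappa\ge1$. We prove that $V^{\tau,\nu}\le\kappa M$.

If $\mu=0$, then every $y_a=0$ by Lemma 1b). The merged agent wins all its contests, and the bound is immediate. Otherwise, choose the unit of resources so that $\mu=1$. Then every $y_a>0$.

Fix a joint transfer and an equilibrium following it. On a post-transfer front $ia$, let $\bar x$ and $\bar y$ be the allocations per unit of valuation, and write $x=x_a$ and $y=y_a$. We claim that
$$p(\bar x,\bar y)+\alpha(\bar\lambda_a-\lambda_a)(\bar y-y)+\beta(x-\bar x)\le\kappa\,p(x,y).\tag{12}$$
If all four allocations are positive, put $z=x/y$, $r=\bar x/\bar y$, and $m=w(r)/\bar x$. Lemma 1b) gives (10), $\lambda_a=z$, and $\bar\lambda_a=mr$. So (12) follows from (11).

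The remaining cases follow by continuity. In each one, we use Lemma 1b) and make a replacement that does not decrease the left side of (12).

- If $x=0$, then $\lambda_a=0$ and $y\ge L'(0)$. Replace $y$ by $L'(0)$. This is the limit of (10) as $z\to0$.
- If $\bar y=0$, then $\bar\lambda_a>0$ and $\bar x\ge L'(0)/\bar\lambda_a$. Replace $\bar x$ by this bound. This is the limit as $r\to\infty$ with $m=\bar\lambda_a/r$, because $rw(r)=L'(1/r)$.
- If $\bar x=0$, then $\bar\lambda_a=0$ and the Player's share is zero. Replace $\bar y$ by $0$ in the second term. This is the limit as $r\to0$ with $m=r^{-1/2}$.

The first limit can be combined with either of the others.

Multiply (12) by $\bar\phi_{ia}$ and sum over the fronts. The terms with $\alpha$ have a nonnegative sum by (8). The terms with $\beta$ have a nonnegative sum because the merged agent spends all of $X$. So the collective payoff is at most $\kappa M$, which proves a).

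#### 3) Constructing the surrounding network

**Lemma 4.** Let $J$ be a finite set of outsiders, each with two positive prices $(\lambda_j,\bar\lambda_j)$, and let $d_j=\bar\lambda_j-\lambda_j$. Let $h\in\mathbb R^J$ satisfy $d\cdot h<0$. One can add finitely many outsiders, each with two positive prices, and fronts among all the outsiders, so that the following holds. If allocations are given by (5), then passing from the first prices to the second changes the total spent on these fronts by $h_j$ for each $j\in J$, and by zero for each added outsider.

*Proof.* Enlarge $J$ by two outsiders with prices $(1,2)$ and $(2,1)$, and set their entries of $h$ to zero. Now $d$ has entries of both signs.

Let $K\subseteq\mathbb R^J$ be the set of all vectors of changes that can be produced in the required way. It is a convex cone. Indeed, valuations can be scaled, and two constructions can be superimposed using disjoint sets of added outsiders. A single front of valuation one between the two new members of $J$ produces a vector $h^0\in K$ with $d\cdot h^0=-w(2)<0$.

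Let $q\in d^\perp$ have positive entries. We show that $q$ and $-q$ lie in the closure of $K$. Let $\rho=1\pm\varepsilon$, let $\Lambda$ be large, and define
$$d'_j=\frac{\rho^2\bar\lambda_jL'(\rho\bar\lambda_j/\Lambda)-\lambda_jL'(\lambda_j/\Lambda)}{L'(0)}.$$
Let $q'$ be the orthogonal projection of $q$ onto $(d')^\perp$. As $\Lambda\to\infty$ and then $\varepsilon\to0$, we have $d'\to d$ and $q'\to q$. So $q'$ is eventually positive.

Add one outsider with prices $(\Lambda,\Lambda/\rho)$. Join it to each $j\in J$ by a front of valuation $\Lambda q'_j/(\varepsilon L'(0))$. By (5), its total changes by $q'\cdot d'/(\varepsilon\Lambda)=0$. The total of $j$ changes by
$$q'_j\,\frac{\rho L'(\rho\bar\lambda_j/\Lambda)-L'(\lambda_j/\Lambda)}{\varepsilon L'(0)},$$
which tends to $\pm q_j$ in the same limit.

The positive vectors in $d^\perp$ form a nonempty relatively open set, so they span $d^\perp$. The closure of $K$ therefore contains $d^\perp$ and $h^0$, and hence the half-space $\{h:d\cdot h\le0\}$. A convex subset of $\mathbb R^J$ contains the interior of its closure. Thus $K$ contains every $h$ with $d\cdot h<0$. ∎

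We also need to know that a lone Player cannot gain by giving budget away.

**Lemma 5.** Suppose that only one Player has fronts. Consider an equilibrium in which this Player has budget $X^*$ and price $1$, and all its opponents have positive prices. If its budget is lowered to $\bar X<X^*$, its payoff is lower in every equilibrium.

*Proof.* The case $\bar X=0$ is clear. Otherwise, let $m$ be the Player's new price. Apply (6) to the Player and all outsiders, and (7) to the outsiders. Since the Player now spends less, we obtain $m\ge1$.

Let $z_a=\lambda_a$ and $r_a=\bar\lambda_a/m$. By Lemma 1b), these are the old and new allocation ratios on the front against $a$. Moreover, $Y_a=\phi_aL'(z_a)$ and $\bar Y_a\ge\phi_aL'(r_a)/m$, with equality if $r_a>0$. The Player's budget equations are $\sum_a\phi_aw(z_a)=X^*$ and $\sum_a\phi_aw(r_a)=m\bar X$. Put
$$P=\sum_a\phi_ar_aL'(z_a),\qquad Q=\sum_a\phi_az_aL'(r_a).$$
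Inequality (8) gives $mP+Q/m\le X^*+m\bar X$. Concavity gives
$$P+Q-X^*-m\bar X=\sum_a\phi_a(r_a-z_a)\big(L'(z_a)-L'(r_a)\big)\ge0.$$
If $m>1$, eliminating $Q$ yields $P\le(X^*+m\bar X)/(1+m)<X^*$. If $m=1$, every term of the last sum vanishes. Then $L'(r_a)=L'(z_a)$ for all $a$, and $P=\bar X<X^*$. In both cases, concavity gives
$$\sum_a\phi_a\big(L(r_a)-L(z_a)\big)\le P-X^*<0.\qquad∎$$

#### 4) Sharpness

Fix $0<\kappa<C(L)$. Consider the convex cone in $\mathbb R^3$ generated by the vectors
$$\big(L(r)-\kappa L(z),\ A,\ B\big),\qquad z,r,m>0.$$
Suppose that it misses the open positive orthant. By separation, some nonzero $(\gamma,\alpha,\beta)\ge0$ has a nonpositive inner product with every generator. For $z=1$, $r=1/(2m)$, and large $m$, both $A$ and $B$ are positive. Hence $\gamma>0$. Scaling to $\gamma=1$ and using (11) gives $C(L)\le\kappa$, a contradiction.

So the cone meets the open orthant. By Carathéodory's theorem, there are triples $(z_i,r_i,m_i)$ and weights $v_i>0$, for $i=1,2,3$, with
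$$\sum_iv_iL(r_i)>\kappa\sum_iv_iL(z_i),\qquad\sum_iv_iA_i>0,\qquad\sum_iv_iB_i>0.\tag{13}$$
The triples need not be distinct. Let $x_i,y_i,\bar x_i,\bar y_i$ be their allocations (10).

Create Adversaries $a_1,a_2,a_3$ with $\phi_{a_i}=v_i$ and prices $(z_i,m_ir_i)$. Put $h_i=-v_i(\bar y_i-y_i)$. Then $d\cdot h=-\sum_iv_iA_i<0$, so Lemma 4 applies. In the resulting network, each outsider spends the same total at both sets of prices, counting what it spends against the Players. Take this total as its budget, and discard outsiders without fronts. We obtain two equilibria with the same outsiders:

- One Player with budget $X^*=\sum_iv_ix_i$ and price $1$ holds all three fronts. It receives $M^*=\sum_iv_iL(z_i)$.
- For $i=1,2,3$, Player $i$ has budget $X_i=v_i\bar x_i$ and price $m_i$, and holds the front against $a_i$. By (13), the collective payoff exceeds $\kappa M^*$, and $X_1+X_2+X_3<X^*$.

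Give the three Players the budgets $X_i$. Let Players 2 and 3 each start with a fraction $\varepsilon$ of the contests against every Adversary, and let Player 1 start with the rest. A contest transfer reaches the second equilibrium, so $V^\nu\ge\sum_iv_iL(r_i)>\kappa M^*$ for every $\varepsilon$. At $\varepsilon=0$, Lemma 5 gives $V^\tau\le M^*$. By Lemma 2c), $V^\nu>\kappa V^\tau$ for small $\varepsilon>0$. This proves b).

#### 5) Evaluating the constant

*Upper bound.* Take $\alpha=\beta=1$. Apply (3) to the Adversary in the second state of (10), and then to the Player in the first:
$$L(r)+\bar\lambda(\bar y-y)\le p(\bar x,y)\le L(z)+\bar x-x.$$
Therefore $L(r)+A+B\le L(z)+\lambda(y-\bar y)\le L(z)+w(z)\le2L(z)$. So $C(L)\le2$.

*Lower bound.* Suppose that $F_{\alpha,\beta}(z,r)\le\kappa L(z)$ everywhere. Letting $r\to0$ and then $z\to0$ gives $\alpha+\beta\le\kappa$. Letting $z\to0$ with $r$ fixed gives
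$$L(r)+\alpha w(r)\le2\sqrt{\alpha\beta L'(0)\,r\,w(r)}.$$
Dividing by $rL'(0)$ and letting $r\to0$ gives $1+\alpha\le2\sqrt{\alpha\beta}$. Hence $\alpha>0$ and
$$\kappa\ge\alpha+\frac{(1+\alpha)^2}{4\alpha}=\frac12+\frac{5\alpha}4+\frac1{4\alpha}\ge\frac{1+\sqrt5}2.$$

*The lottery.* Let $g=(1+\sqrt5)/2$, $\alpha=1/\sqrt5$, and $\beta=g-\alpha$, so that $2\sqrt{\alpha\beta}=1+\alpha$. Put $s=L_{\rm T}(z)$ and $t=L_{\rm T}(r)$. Then
$$w(z)=s(1-s),\quad w(r)=t(1-t),\quad w(z)/z=(1-s)^2,\quad rw(r)=t^2.$$
Dropping the $\alpha^2$ term under the square root, we get
$$\begin{aligned}F_{\alpha,\beta}(z,r)&\le t+gs(1-s)+\alpha t(1-t)-(1+\alpha)t(1-s)\\&=gs-\alpha s^2-\big(\sqrt\alpha\,t-\sqrt\beta\,s\big)^2\le gs.\end{aligned}$$
So $C(L_{\rm T})=g$.

*The General Lotto game.* For any $\alpha,\beta\ge0$,
$$\lim_{r\to\infty}\frac{F_{\alpha,\beta}(1,r)}{L_{\rm GL}(1)}=2+\big(\sqrt\alpha-\sqrt\beta\big)^2.$$
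So $C(L_{\rm GL})=2$. ∎

### C. Proof of Theorem 2

*Statement a).* Consider an equilibrium following a joint transfer, and hold the Players' allocations fixed. If all Adversaries played their defaults, the merged agent's conditions (3) and (4) would bound the collective payoff by $M$. In equilibrium, each Adversary does at least as well as with its default. Since all its fronts are against Players, the collective payoff is at most $M$. Theorem 1a) completes the proof.

The other statements use the following computation.

**Lemma 6.** Let $L=L_{\rm GL}$. Suppose that the only outsider facing Adversary $a$ is $c$, and that $c$ has no other front. Let $\lambda_0=\phi_{ac}/(2X_c)$, and assume $\phi_a/\lambda_0<X_a<X_c$. Then $\lambda_a=\lambda_0$ in every equilibrium. If a Player has budget $x$ and a single front, against $a$ and of valuation $\phi$, then it receives $\sqrt{\lambda_0\phi x/2}$ when $2\lambda_0x<\phi$, and $\phi$ when $2\lambda_0x>\phi$.

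*Proof.* If $a$ spent nothing against $c$, Lemma 1 would give $\lambda_a\ge\lambda_0$ and $\lambda_aX_a\le\phi_a$, a contradiction. So $a$ spends a positive amount there, and $c$ spends all of $X_c>X_a$. Lemma 1b) now gives $\lambda_a=\lambda_0$.

A Player with $x=0$ receives nothing, so let $x>0$. Let $y$ be the allocation against the Player. If $y=0$, then $\lambda_0\ge\phi/(2x)$. If $y>0$, then the Player spends $x$, and $\lambda_0=\phi L'(y/x)/x\le\phi/(2x)$. Thus $y=0$ when $2\lambda_0x>\phi$, and $y=\sqrt{\phi x/(2\lambda_0)}>x$ when $2\lambda_0x<\phi$. The payoffs follow. ∎

*Statement b).* Relabel the agents so that $1a$ and $ac$ are fronts, where $a$ and $c$ are outsiders. Set
$$\phi_{1a}=1,\qquad\phi_{ac}=4,\qquad X_a=3,\qquad X_c=4.$$
Give every other front valuation $\varepsilon$, and every other outsider budget $1$. Give Player 1 the budget $1-2\delta$, and the other Players positive budgets summing to $\delta$.

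At $\varepsilon=0$, Lemma 6 applies with $\lambda_0=1/2$. Every budget transfer yields less than $1/2$. If Player 1 instead hands valuation $3\delta$ to Player 2, it receives $1-3\delta$ in every equilibrium. By Lemma 2, $\limsup V^\tau\le1/2$ and $\liminf V^\nu\ge1-3\delta$ as $\varepsilon\to0$. Letting $\delta\to0$ shows that the supremum is at least $2$. Theorem 1 shows that it is at most $2$.

*Statement c).* Keep $\phi_{ac}$, $X_a$, and $X_c$ as above. Let $\phi_{1a}+\phi_{2a}=1$ and $X_1=X_2=1/2-\delta$. After a contest transfer, some Player holds a valuation $\phi\ge1/2$. By Lemma 6, the collective payoff is at most
$$1-\phi+\tfrac12\sqrt{\phi/2}\le\tfrac34.$$
So $V^\nu\le3/4$. On the other hand, Player 1 receives $1-4\delta$ if it holds valuation $1-4\delta$ and budget $1-3\delta$.

If $\phi_{1a}=1-4\delta$, a budget transfer achieves this. If $\phi_{1a}=1/2$, a joint transfer achieves it. In the latter game, every budget transfer leaves some Player with budget below $1/2$ and payoff below $1/4$, so $V^\tau\le3/4$. Let $\delta\to0$. ∎

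### D. Proof of Theorem 3

Unbarred quantities refer to the merged equilibrium, with each front of the merged agent divided among the Players in proportion to valuation. Let $D=\sum_a\lambda_aY_a$. By Lemma 1c), $D\le M$.

*Statement a).* Let $\bar x$ be the maneuver's random profile. By (3) for agent $k$, an outsider $j$ who plays its default receives at least
$$u_{jk}-\lambda_k(\bar x_{kj}-x_{kj})$$
on the front $jk$. Here $\lambda_k=\mu$ if $k$ is a Player. Sum over all outsiders $j$ and all their fronts, and take expectations.

The subtracted terms with $k$ a Player total at most zero, by (4) and the Players' budget constraint. For an outsider $k$, let $o_k$ be its merged spending against other outsiders. Its subtracted terms total at most $\lambda_k(X_k-o_k)=\lambda_kY_k$.

By Definition 4, the outsiders together therefore receive at least their merged total minus $D$. Since the sum of all payoffs is constant, the Players receive at most $M+D\le2M$.

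*Statement b).* Take the budget transfer or the contest transfer of Appendix B.1. Let $x$ be the equilibrium constructed there, and let $\tilde x$ be any equilibrium of the same game. By (7), inequality (6) for the set of all agents is an equality. Hence every instance of (3) used to prove it is an equality.

In particular, on each front $ia$, both $\tilde x_{ai}$ and $x_{ai}$ maximize $t\mapsto\bar\phi_{ia}p(t,x_{ia})-\lambda_at$. It follows that
$$u_{ia}+\lambda_ax_{ai}=\bar\phi_{ia}p(x_{ia},\tilde x_{ai})+\lambda_a\tilde x_{ai}\le2\bar\phi_{ia}p(x_{ia},\tilde x_{ai}).$$
For the inequality, note that the first-order condition makes $\lambda_a\tilde x_{ai}$ either zero or $\bar\phi_{ia}w(x_{ia}/\tilde x_{ai})$, and use (1).

Player $i$ could use its allocation from $x$ against $\tilde x$. So the right sides, summed over $a$, are at most $2\tilde U_i$. Summing over $i$ gives $M+D\le2\sum_i\tilde U_i$. Since every maneuver yields at most $M+D$, this proves b). ∎

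### E. Proof of Theorem 4

#### 1) Closed graphs

We may ignore outsiders who are not Adversaries, since they lie in other components. If the initial collective payoff is below $M$, then (9) is mutually beneficial for suitable shares. By Theorem 2a), it remains to show that an initial collective payoff equal to $M$ occurs only on a null set of budgets.

Let $W$ denote the collective payoff as a function of the Players' and the Adversaries' allocations. Let $(\tilde x,\tilde y)$ be an initial equilibrium with $W(\tilde x,\tilde y)=M$, and let $y^*$ consist of the defaults. As in Appendix C,
$$M=W(\tilde x,\tilde y)\le W(\tilde x,y^*)\le M.$$
Equality in the first inequality means that every default is a best response to $\tilde x$. Equality in the second means that $\mu$ is a price for every Player at $(\tilde x,y^*)$. So $(\tilde x,y^*)$ is an equilibrium in which all Players have the same price.

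This price is positive. Otherwise $y^*=0$, and Lemma 1 would give each Adversary a positive price despite its unspent budget. Let $\lambda_a$ be the Adversaries' prices in this equilibrium. By Lemma 1b) and (5),
$$X_i=\sum_{a:\lambda_a>0}\phi_{ia}\,\xi(\mu,\lambda_a),\qquad X_a=\phi_a\,\xi(\lambda_a,\mu)\ \text{ if }\lambda_a>0.$$
The function $\xi$ is locally Lipschitz, because $w(z)/z$ is nonincreasing and $zw(z)=L'(1/z)$ is nondecreasing.

Suppose there are $k$ Adversaries, and fix the set of those with positive prices. The $n+k$ budgets are then a locally Lipschitz function of $1+k$ numbers: $\mu$, the positive prices, and the budgets of the other Adversaries. Since $n\ge2$, its image is a null set. There are finitely many such images, which proves a).

#### 2) An open set without mutual improvement

Let $\lambda_0=\phi_{bc}/(2X_c)$. Choose the units of valuation and of resources so that $\phi_a=2X_a$ and $\lambda_0\phi_b=2$. These units depend continuously on the game. Write $X_2=\sigma^2$, and consider the nonempty open set of games satisfying
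$$1<X_1<2,\quad0.4<\sigma<0.5,\quad X_a>100,\quad\lambda_0<0.05,\quad\phi_b/\lambda_0<X_b<X_c.$$
By Lemma 6, $\lambda_b=\lambda_0$ after every transfer, and the initial payoffs are $U_1=X_1$ and $U_2=\sigma$. The budget transfer that raises $X_2$ to $1/4$ increases the collective payoff by $(\sigma-1/2)^2>0$.

Suppose that an equilibrium following a joint transfer has $\bar U_1>X_1$ and $\bar U_2>\sigma$. Let $\mu_i$ be the Players' prices, and let $\ell$ be their total payoff against $a$. Adversary $a$ could allocate in proportion to valuation, and $L_{\rm GL}(z)\le z/2$. Therefore $\ell\le X<2.25$. By Lemma 1c), $\lambda_aX_a\le\ell$. So both Adversaries have prices below $0.05$.

We claim that $\mu_i>0.05$. Suppose otherwise, and consider a front of valuation $\phi$ on which Player $i$ spends $x$ against $y$. If $y\le x$, Lemma 1b) for the Adversary gives $\phi\le0.1x$. If $y>x$, the Player receives $\phi x/(2y)\le\mu_ix$. Hence $\bar U_i\le0.1X<\sigma<X_1$, a contradiction.

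Thus each Player is outspent on all its fronts. Let $\sigma_i=1/\mu_i$. Let $e_i$ and $f_i$ be Player $i$'s fractions of the contests against $a$ and $b$. Lemma 1b) and (5) give
$$\bar U_i=(\ell e_i+f_i)\sigma_i,\qquad\sum_i\sigma_i\bar U_i=X,\tag{14}$$
where $\ell=\lambda_aX_a$. If $\lambda_a=0$, then $\sum_i\bar U_i\le\sqrt X<X_1+\sigma$ by the Cauchy–Schwarz inequality, a contradiction. So $a$ spends its whole budget, which means that $\sum_ie_i\sigma_i=1$.

Combining this with (14) and $\bar U_1+\bar U_2>X_1+\sigma$, we obtain
$$\ell\sum_ie_i(\sigma_i-1)^2+\sum_if_i\big(\sigma_i-\tfrac12\big)^2=X-\bar U_1-\bar U_2+\tfrac14<\big(\sigma-\tfrac12\big)^2<0.01.\tag{15}$$
Hence some Player $j$ has $\sigma<\sigma_j<0.6$. Since $\sum_ie_i\sigma_i=1$, the other Player $i$ has $\sigma_i\ge1$.

If $j=2$, then (14) gives $X>X_1+\sigma^2=X$. If $j=1$, then (15) gives $\ell e_1<1/16$, so that $\bar U_1<(17/16)(0.6)<X_1$. Both are contradictions, which proves b). ∎
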